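# Generalized Autoregressive Linear Models With Bounded Gain: Optimal Sparse Estimation Beyond Summable Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pandit, Sahraee-Ardakan, Amini, Rangan and Fletcher proved that an $s$-sparse row of a discrete autoregression with $N$ series, $p$ lags and $L$ filters can be estimated with squared error of order $s\log(NL)/n$. Their theorem needs $n\gtrsim Gs^3\log(NL)$, where $G$ is a mixing constant that they control only for very weak feedback. We obtain this rate with no condition on $n$, for smooth links and unsaturated inputs, when the network merely has bounded gain. The gain is the peak operator norm of the transfer matrix. It may be any constant, so the process need not mix and the absolute weights entering a node may sum to $\sqrt s$. The dictionary may be overcomplete, and the data may be real-valued. Our estimator adds two convex constraints to the $\ell_1$-regularized M-estimator. Without them, the worst-case sample complexity is $s^2$ up to logarithms, and we prove both directions. The main tool is a dimension-free small-ball inequality for nonlinear autoregressions.**

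***Index Terms*—Autoregressive processes, sparse estimation, restricted strong convexity, anti-concentration, overcomplete dictionaries.**

## I. Introduction

We study the estimation of a sparse connectivity tensor from one trajectory of a time series $\boldsymbol x^t\in\mathbb R^N$ that evolves as

$$x_i^t\mid\text{past}\ \sim\ \mathbb Q_i\big(\cdot\mid f_i(h_i^t)\big),\qquad h_i^t=\langle\Theta_i^*,Z_t\rangle,\qquad Z_t=[\boldsymbol x^{t-1}\cdots\boldsymbol x^{t-p}]\,\mathbf D.\tag{1}$$

The families $\mathbb Q_i$, the links $f_i$ and the dictionary $\mathbf D=[\boldsymbol d_1\cdots\boldsymbol d_L]\in\mathbb R^{p\times L}$ are known. The rows $\Theta_i^*\in\mathbb R^{N\times L}$ of the tensor are not. The standard estimator minimizes

$$\mathcal L_i(\beta)+\lambda_n\|\beta\|_1,\qquad \mathcal L_i(\beta):=\frac1n\sum_{t=1}^n\mathcal L_{it}\big(x_i^t;\langle\beta,Z_t\rangle\big).\tag{2}$$

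Pandit *et al.* [1, Th. 1] analyzed (2) for stationary processes on countable subsets of $[-B,B]$. They obtained squared error of order $s\log(NL)/n$ for an $s$-sparse row, provided that

$$n\gtrsim \frac{G}{C_{\mathcal X}^6}\,s^3\log(NL),\qquad G=64B^4C_{\mathbf D}^4\Big(1+\frac{p^2\tau_1^2}{(1-\tau_1)^2}\Big).\tag{3}$$

Here $C_{\mathcal X}^2$ is an assumed lower bound on the spectral density, $C_{\mathbf D}=\max_l\|\boldsymbol d_l\|_1$, and $\tau_1$ is a total-variation contraction coefficient of the whole network. They show that $G=O(1)$ when a norm aggregating the absolute weights of all nodes is $O(1/p)$. They ask whether the dependence on $s$ is optimal, and whether real-valued data can be treated.

### A. Key Contributions

We measure feedback by the gain of the network, which allows excitatory and inhibitory weights to cancel. For smooth links and unsaturated inputs, Theorem 1 gives the rate of [1] at every sample size, for any bounded gain. It uses neither stationarity, $C_{\mathcal X}$ nor $\tau_1$. The sample complexity for consistency is therefore $s\log(NL)$, for any lag. The theorem also covers overcomplete dictionaries and a class of real-valued models.

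Our estimator minimizes (2) over a convex set. Theorem 2 shows that some such change is needed. Under the same assumptions, the unconstrained minimizer attains the rate when $n\gtrsim s^2\log(NL)$. It can have constant error at $n\asymp s^2/\log^2s$, for every loss and every $\lambda_n$.

Both upper bounds come from Lemma 1, which says that a linear image of the trajectory is exponentially unlikely to be small in most coordinates. The exponent is proportional to the stable rank of the linear map, and the lemma involves no mixing condition.

### B. Previous Work

Besides [1], sparse discrete autoregressions with one or two lags were studied in [2], [3]. For one lag and rows in the unit $\ell_1$ ball, a sample size quadratic in $s$ appears in [4]. Other results concern stable Gaussian models [5] or mixing processes [6], and recent likelihood theory for binary models relies on contraction [7]. When the inputs are independent, the design is a random convolution, for which [8] gives restricted isometry with additional logarithmic factors.

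Mixing is known to be unnecessary for linear systems [9]. Yüksel, Even and Flammarion [10] used an operator-norm constraint to handle long lags in linear autoregressions, and we borrow that idea.

The closest results for dependent discrete data concern Ising models. Dagan *et al.* [11] learn from one sample when absolute row sums are bounded. Gaitonde and Mossel [12] treat dynamics under that condition. Their paper and [13] go beyond it for spin glasses with independent samples. Chatterjee [14] estimates a single parameter under an operator-norm bound, and the variance calculation in our Lemma 2 follows his. Anari *et al.* [15] obtain fast mixing when the discrete Hessian of the log-density is small. We use the same Hessian but allow it to be large. We know of no earlier guarantee at the rate $s\log(NL)/n$ for (1) under an arbitrary bounded gain.

Our proofs also use the M-estimation framework of [16], the small-ball viewpoint of [17], and Maurey's sampling argument in the manner of [18].

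Section II defines the gain and the estimator, and Section III states the results. Sections IV–VII contain the proofs. Section VIII lists what remains open.

*Notation:* For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and entrywise $\ell_1$ norms, and $\circ$ is the entrywise product. For vectors, $\|\cdot\|$ is Euclidean. The restriction of $\beta$ to an index set $S$ is $\beta_S$.

## II. Models and Methods

We observe $\boldsymbol x^{1-p},\dots,\boldsymbol x^n$. These states follow (1), with coordinates that are independent given the past. Earlier states are arbitrary and unobserved, and we condition on them throughout.

Each state space $\mathcal X_i$ is either a countable subset of $\mathbb R$ with counting measure, or $\mathbb R$ with Lebesgue measure. We write $q_i(u\mid h)>0$ for the density of $\mathbb Q_i(\cdot\mid f_i(h))$.

### A. Dictionary and Network Gain

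Let $d_l(\omega)=\sum_{m=1}^p(\boldsymbol d_l)_me^{-\mathrm im\omega}$ and $\mu_{\mathbf D}=\max_{l,\omega}|d_l(\omega)|\le C_{\mathbf D}$. The frequency response of $\beta\in\mathbb R^{N\times L}$ is $\beta(\omega)=\big(\sum_l\beta_{jl}d_l(\omega)\big)_{j\in[N]}$. We use three seminorms:

$$\|\beta\|_{\mathbf D}=\|\beta\mathbf D^\top\|_F,\qquad \|\beta\|_{\mathcal H}=\sup_\omega\|\beta(\omega)\|,\qquad \|\beta\|_n^2=\frac1n\sum_{t=1}^n\langle\beta,Z_t\rangle^2 .$$

The first is the Euclidean norm of the impulse response. Parseval's identity and the triangle inequality give

$$\|\beta\|_{\mathbf D}\le\|\beta\|_{\mathcal H}\le\mu_{\mathbf D}\|\beta\|_1.\tag{4}$$

Let $T(\omega)$ be the $N\times N$ matrix with rows $\Theta_i^*(\omega)$. The *gain* of the network is $\sup_\omega\|T(\omega)\|$.

For example, connect the nodes by $s\times s$ Hadamard blocks with weights $\pm M/\sqrt s$, and give each sending node an arbitrary delay. The gain is $M$, although every row has $\ell_1$ norm $M\sqrt s$.

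### B. Constrained M-Estimation

Given $M\ge1$ and $R>0$, we take

$$\widehat\Theta_i\in\operatorname*{argmin}\big\{\mathcal L_i(\beta)+\lambda_n\|\beta\|_1:\ \|\beta\|_{\mathcal H}\le M,\ \|\beta\|_n\le R\big\}.\tag{5}$$

This is a convex program when the loss is convex. By Bernstein's inequality for trigonometric polynomials, imposing the first constraint at $7p$ equispaced frequencies guarantees $\|\beta\|_{\mathcal H}\le2M$. Our analysis then applies with $2M$ in place of $M$, so $O(p)$ second-order cone constraints suffice.

## III. Main Results

We make four assumptions.

**(B1)** The gain is at most $M$.

**(B2)** $|\partial_h^k\log q_j(u\mid h)|\le A$ for $k=1,\dots,4$ and all $j,u,h$.

**(B3)** There are $\rho\in(0,1]$ and $R_0\in[1,\infty]$ with the following property. For each $j$ there are $\delta_j\in[\rho,1/\rho]$ and a measurable $\mathcal P_j\subset\mathcal X_j$, with $\mathcal P_j+2\delta_j\subset\mathcal X_j\setminus\mathcal P_j$, such that

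$$\int_{\mathcal P_j}\min\{q_j(u\mid h),\,q_j(u+2\delta_j\mid h)\}\,du\ge\rho\qquad\text{whenever }|h|\le R_0 .$$

**(B4)** Each $v\mapsto\mathcal L_{it}(u;v)$ is convex and twice continuously differentiable, with $|\partial_v\mathcal L_{it}|\le C_{\mathcal L}$. Moreover, $\partial_v\mathcal L_{it}(U;v)$ has mean zero when $U\sim q_i(\cdot\mid v)$.

For count data, (B3) holds if two adjacent values each have probability at least $\rho$.

Fix $\sigma\ge\mu_{\mathbf D}$, and let $\mathcal G$ be the event that

$$\max_{j,l}\frac1n\sum_{t=1}^n(Z_t)_{jl}^2\le\sigma^2,\qquad \max_{j\in[N],\,m\in[p]}\frac1n\sum_{t=1}^n(h_j^{t-m})^2\le\Big(\frac{R_0}{32}\Big)^2.\tag{6}$$

The second condition is void if $R_0=\infty$. Section III-B gives settings in which $\mathcal G$ always occurs.

The dictionary enters through the deterministic quantity

$$\phi(S)=\inf\big\{\|\beta\|_{\mathbf D}/\|\beta\|_F:\ \beta\ne0,\ \|\beta\|_1\le8\|\beta_S\|_1\big\},\qquad\phi(\emptyset)=1 .$$

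It equals one for orthonormal filters. For $\mathcal U\subseteq[N]$ and $\eta\in(0,1)$, put

$$\varepsilon_n=\sqrt{\log(4|\mathcal U|NL/\eta)/n},\qquad\lambda_n=20\,C_{\mathcal L}\,\sigma\,\varepsilon_n .$$

**Theorem 1.** *Assume (B1)–(B4). There is a constant $C$, depending only on $(M,A,\rho)$, for which the following holds for all $n,p,N,L$. Let*

$$\kappa_i=\inf\{\partial_v^2\mathcal L_{it}(u;v):\ t\in[n],\ u\in\mathcal X_i,\ |v|\le CR+2M\}.$$

*Outside an event of probability at most $\eta$, if $\mathcal G$ occurs, then every $i\in\mathcal U$ with $\|\Theta_i^*\|_n\le R$ satisfies*

$$\|\widehat\Theta_i-\Theta_i^*\|_{\mathbf D}^2\le C\min_{S}\left\{\frac{|S|\,\lambda_n^2}{\kappa_i^2\,\phi(S)^2}+\frac{\lambda_n}{\kappa_i}\|(\Theta_i^*)_{S^c}\|_1\right\}.\tag{7}$$

*If $\Theta_i^*$ is supported on $S$, then also $\|\widehat\Theta_i-\Theta_i^*\|_F\le\|\widehat\Theta_i-\Theta_i^*\|_{\mathbf D}/\phi(S)$.*

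Summing (7) over $i$ gives the estimation and approximation terms of [1, eq. (14)], without requirement (3). The next theorem concerns the original estimator.

**Theorem 2.** *(a) In the setting of Theorem 1, let $\Theta_i^*$ be supported on $S$, with $|S|=s$ and $\phi=\phi(S)$. The same conclusion holds for every unconstrained minimizer of (2) if*

$$n\ge C'\Big(\frac{\sigma^4}{\phi^4}\,s^2+\frac{C_{\mathcal L}^2\sigma^2}{\kappa_i^2\phi^2}\,s\Big)\log\frac{4|\mathcal U|NL}{\eta},$$

*where $C'$ depends only on $(M,A,\rho)$.*

*(b) There is an absolute constant $c>0$ with the following property. Let $s$ be a sufficiently large power of three, and let $n$ be a power of two with $s\le n\le cs^2/\log^2s$. Then there is a $\pm1$-valued logistic process with $\mathbf D=I$, $p=n$, $N=160n^3+2$ and $s$-sparse $\Theta_1^*$ such that:*

- *(B1)–(B3) hold with absolute constants, $\mathcal G$ always occurs with $\sigma=1$, and $\|\Theta_1^*\|_n\le6$;*
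- *with probability at least $9/10$, for every loss and every $\lambda_n>0$, every minimizer $\beta$ of (2) for $i=1$ has $\|\beta-\Theta_1^*\|_F\ge1/16$.*

On the instance in (b), estimator (5) with the logistic loss has squared error $O(s\log s/n)$.

### A. Remarks on Theorem 1

*a) Scaling with sparsity:* The rate matches the standard Fano bound [19]. Take $\mathbf D=I$, $n\ge p$ and $N>2s$, and let series $2,\dots,N$ be independent fair signs. Form $s$ equal groups of these series, and let $\Theta_1^*$ put weight $a/\sqrt s$ on one series and lag in each group. The gain is $a$, and by (B2) any two such models are within Kullback–Leibler divergence $2Ana^2$. The usual packing argument then gives squared error at least of order $\min\{1,s\log(Np/s)/n\}$.

*b) Why the gain matters:* If $\|\Theta_i^*\|_1=O(1)$, the choice $S=\emptyset$ in (7) already beats $s\lambda_n^2$ when $n\ll s^2\log(NL)$. The fast rate is thus informative in the range $s\ll n\ll s^2$ only for rows of growing $\ell_1$ norm. Assumption (B1) admits such rows.

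*c) Choice of dictionary:* For unit-norm filters with pairwise inner products at most $\tau$ in magnitude, $\phi(S)^2\ge1-64\tau|S|$, however large $L$ is. Some condition of this kind is also needed in [1], since two equal filters make $\Theta^*$ unidentifiable. Corollary 1 below replaces $C_{\mathbf D}$ by $\mu_{\mathbf D}$, which can be smaller by a factor of order $\sqrt p$.

*d) Choice of loss:* A loss with bounded derivative cannot be strongly convex on all of $\mathbb R$, so the curvature in [1] must be read over the range of possible inputs. Ours is taken at the root-mean-square scale $R$. In the Hadamard example with a sigmoidal link, the former is exponentially small in $\sqrt s$.

*e) The spectral assumption:* If $R_0=\infty$, Lemma 1 with a single row shows that every unit-norm linear functional of the trajectory has variance at least $c_*(1-e^{-c_*})$. For stationary processes this is the bound $C_{\mathcal X}\gtrsim1$ that [1] assumes. The two sets of hypotheses are still not nested, because [1] does not require (B2) or (B3).

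### B. Special Cases

Let the links be increasing, with $f_i'>0$ and with derivatives of orders one to four bounded. Then (B2) and (B3) hold in the following models.

- **Binomial.** If $f_i$ stays away from $0$ and $1$, as in [1, Lemma 1], take $\mathcal P_i=\{0\}$, $\delta_i=1/2$ and $R_0=\infty$. For the logit link, any finite $R_0$ is allowed.
- **Truncated Poisson.** If $f_i$ stays away from $0$, as in [1, Lemma 2], any finite $R_0$ is allowed. If $f_i$ is also bounded, one can take $R_0=\infty$.
- **Real-valued.** Let $x_i^t=f_i(h_i^t)+e_i^t$ with logistic or Student noise. Take $\mathcal P_i=\bigcup_k[2k,2k+1)$ and $\delta_i=1/2$. The integral in (B3) is a positive continuous periodic function of $f_i(h)$, so $R_0=\infty$.

In each case, define $\partial_v\mathcal L_{it}(u;v)=\int g(u')q_i(u'\mid v)\,du'-g(u)$, with $g(u)=u$ for counts and $g=\tanh$ for real values. This loss satisfies (B4) and has $\kappa_i>0$. For the logit link it is the negative log-likelihood.

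**Corollary 1.** *Assume (B1)–(B4), and let $B\ge1$.*

*(i) Suppose that all states lie in $[-B,B]$. Take $\sigma=BC_{\mathbf D}$ and $R=BC_{\mathbf D}\max_i\|\Theta_i^*\|_1$, and suppose that $R_0\ge32R$. Then (7) holds for all $i\in\mathcal U$ with probability at least $1-\eta$.*

*(ii) Suppose that $R_0=\infty$ and $n\ge p$. For $\alpha\in(0,1)$, take $\sigma=\sqrt2B\mu_{\mathbf D}$ and $R=MB\sqrt{2/\alpha}$. Whenever every series has mean square at most $B^2$ over times $1-p,\dots,n-1$, the event $\mathcal G$ occurs and $\|\Theta_i^*\|_n\le R$ for all but at most $\alpha N$ rows. No row that depends on at most $1/\alpha$ series is an exception.*

*Proof:* Part (i) follows from $|(Z_t)_{jl}|\le BC_{\mathbf D}$. In (ii), each series has energy at most $2nB^2$. A convolution multiplies energy by at most its squared gain. This gives (6), the bound $\sum_i\|\Theta_i^*\|_n^2\le2M^2B^2N$, and the last assertion. ∎

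For smooth links, part (i) covers the examples of [1, Sec. III-B] without scaling the links by $1/p$. Part (ii) covers the Hadamard networks, with constants independent of $s$.

## IV. Proof of Theorems 1 and 2(a)

The following uniform bound supplies the curvature.

**Proposition 1.** *Under (B1)–(B3), there is $c_0=c_0(M,A,\rho)\in(0,1]$ with the following property. Outside an event of probability at most $\eta/2$, if $\mathcal G$ occurs, then for all $\beta$*

$$\frac1n\sum_{t=1}^n\min\{\langle\beta,Z_t\rangle^2,\|\beta\|_{\mathbf D}^2\}\ge c_0\|\beta\|_{\mathbf D}^2-4\sigma\varepsilon_n\|\beta\|_1\big(\|\beta\|_{\mathcal H}+\|\beta\|_n\big).\tag{8}$$

We set $C=64/c_0^2$.

*Gradient.* The scores $e_t=\partial_v\mathcal L_{it}(x_i^t;h_i^t)$ are martingale differences bounded by $C_{\mathcal L}$, and $z_t=(Z_t)_{jl}$ is predictable. Hence $\exp\sum_t(ue_tz_t-u^2C_{\mathcal L}^2z_t^2/2)$ has mean at most one for every $u\in\mathbb R$. Markov's inequality and a union bound show that, outside an event of probability $\eta/2$, the event $\mathcal G$ implies

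$$\max_{i\in\mathcal U}\|\nabla\mathcal L_i(\Theta_i^*)\|_\infty\le\sqrt2\,C_{\mathcal L}\sigma\varepsilon_n.\tag{9}$$

From now on assume $\mathcal G$, (8), (9) and $\|\Theta_i^*\|_n\le R$.

*Curvature.* Let $\Delta$ be the error of either estimator. Put $r=\|\Delta\|_{\mathbf D}$, $v_t=\langle\Delta,Z_t\rangle$ and

$$\mathcal B=\langle\nabla\mathcal L_i(\Theta_i^*+\Delta)-\nabla\mathcal L_i(\Theta_i^*),\Delta\rangle .$$

By convexity, $\mathcal B$ is an average of $n$ nonnegative terms. If $|h_i^t|\le CR$, the $t$-th term is at least

$$\kappa_i|v_t|\min\{|v_t|,2M\}\ge\kappa_i\min\{1,2M/r\}\min\{v_t^2,r^2\}.$$

At most $n/C^2\le c_0n/2$ times have $|h_i^t|>CR$. Therefore (8) gives

$$\mathcal B\ge\kappa_i\min\{1,2M/r\}\Big[\frac{c_0}2r^2-4\sigma\varepsilon_n\|\Delta\|_1\big(\|\Delta\|_{\mathcal H}+\|\Delta\|_n\big)\Big].\tag{10}$$

*Optimality.* The true row is feasible for (5), since (B1) implies $\|\Theta_i^*\|_{\mathcal H}\le M$. Write $\omega=\|(\Theta_i^*)_{S^c}\|_1$. For either estimator, first-order optimality, (9) and the triangle inequality give

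$$\mathcal B\le\lambda_n\big(2\|\Delta_S\|_1+2\omega-\|\Delta\|_1\big)+\sqrt2\,C_{\mathcal L}\sigma\varepsilon_n\|\Delta\|_1.\tag{11}$$

*Proof of Theorem 1:* The constraints give $r\le2M$ and $\|\Delta\|_{\mathcal H}+\|\Delta\|_n\le2(M+R)$. Since $|\partial_v\mathcal L_{it}|\le C_{\mathcal L}$, we have $\kappa_i(M+R)\le\kappa_i(CR+2M)\le C_{\mathcal L}$. The term subtracted in (10) is thus at most $8C_{\mathcal L}\sigma\varepsilon_n\|\Delta\|_1$. As $8+\sqrt2\le10$, (10) and (11) yield

$$\kappa_ic_0r^2+\lambda_n\|\Delta\|_1\le4\lambda_n\big(\|\Delta_S\|_1+\omega\big).$$

If $\|\Delta_S\|_1\le\omega$, then $r^2\le8\lambda_n\omega/(\kappa_ic_0)$. Otherwise $\|\Delta\|_1\le8\|\Delta_S\|_1$, so $\|\Delta_S\|_1\le\sqrt{|S|}\,r/\phi(S)$ and

$$r\le\frac{8\lambda_n\sqrt{|S|}}{\kappa_ic_0\phi(S)}.\tag{12}$$

This proves (7). When $\omega=0$ we have $\|\Delta\|_1\le4\|\Delta_S\|_1$, which gives the Frobenius bound. ∎

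*Proof of Theorem 2(a):* Now $\omega=0$. Since $\mathcal B\ge0$, (11) gives $\|\Delta\|_1\le4\|\Delta_S\|_1\le4\sqrt s\,r/\phi$ and $\mathcal B\le2\lambda_n\sqrt s\,r/\phi$. By (4) and (6), $\|\Delta\|_{\mathcal H}+\|\Delta\|_n\le2\sigma\|\Delta\|_1$. For large $C'$, the bracket in (10) is therefore at least

$$\big(c_0/2-128\sigma^2\varepsilon_ns/\phi^2\big)r^2\ge c_0r^2/4 .$$

It follows that $\min\{r,2M\}$ is at most the right side of (12). That quantity is less than $2M$ for large $C'$, so (12) holds. ∎

## V. Restricted Strong Convexity: Proof of Proposition 1

Call the elements of $\mathcal A=[N]\times\{1-p,\dots,n-1\}$ *sites*. Stack the states and inputs into vectors $x,h\in\mathbb R^{\mathcal A}$. Then $h=Kx+h^0$, where $h^0$ is fixed and $h_a$ depends only on strictly earlier sites. The matrix $K$ is a finite section of the convolution with symbol $T$, so $\|K\|\le M$. Put

$$g(v)=\frac v{\sqrt{1+v^2}},\qquad\varphi=g^2 .$$

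**Lemma 1 (Small-ball inequality).** *Under (B1)–(B3), there is $c_*=c_*(M,A,\rho)\in(0,1]$ with the following property. Let $U$ be a fixed matrix whose rows and columns have norm at most one, and let $\gamma\ge\max\{1,\|U\|\}$. Let $z$ be a fixed vector. Set $w_a=\|Ue_a\|^2$, $W=\sum_aw_a$ and*

$$\Phi=\sum_t\varphi\big((Ux-z)_t\big),\qquad\Psi=\sum_aw_a\,\varphi(h_a/R_0).$$

*Then*

$$\mathbb P\big(\Phi\le c_*W,\ \Psi\le W/64\big)\le\exp(-c_*W/\gamma^2).$$

The lemma is proved in Section VI. To make it uniform, we approximate $\beta$ by a sparse random average. This can increase the gain, so we then remove the large singular values.

Define $V_\beta$ by $(V_\beta x)_t=\langle\beta,Z_t\rangle$ for $t\in[n]$. Its rows have norm $\|\beta\|_{\mathbf D}$, its columns have norm at most $\|\beta\|_{\mathbf D}$, and $\|V_\beta\|\le\|\beta\|_{\mathcal H}$.

*Step 1: a countable family.* Let $\theta=\sqrt{c_*}/16$ and $c_0=4\theta^2$. For integers $k\ge1$, put

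$$r_k=\frac\sigma{\theta\sqrt k},\qquad\Gamma_k=\frac{2\sigma}{\varepsilon_nk},\qquad\gamma_k=\frac{\Gamma_k}{r_k}=\frac{2\theta}{\varepsilon_n\sqrt k}.$$

Let $\beta'$ be an average of $k$ signed standard basis matrices. There are at most $(2NL)^k$ of these. Let $\Pi$ and $\Pi'$ project onto the left and right singular vectors of $V_{\beta'}$ with singular values above $2\Gamma_k$. Define

$$U=\frac{(I-\Pi)V_{\beta'}}{2r_k}=\frac{V_{\beta'}(I-\Pi')}{2r_k}.$$

Then $\|U\|\le\gamma_k$, and each row and column of $U$ is no longer than its counterpart in $V_{\beta'}/(2r_k)$.

Call $(k,\beta')$ *admissible* if $\gamma_k\ge1$, $\|\beta'\|_{\mathbf D}\le2r_k$ and $W=\|U\|_F^2\ge n/16$. This is a deterministic property. For an admissible pair, on $\mathcal G$,

$$\Psi\le\frac1{4r_k^2R_0^2}\sum_{j,m}(\beta'\mathbf D^\top)_{jm}^2\sum_{t=1}^n(h_j^{t-m})^2\le\frac n{1024}\le\frac W{64}.$$

Also $c_*W/\gamma_k^2\ge4kn\varepsilon_n^2$, and $\sum_k(2NL)^ke^{-4kn\varepsilon_n^2}\le\eta/2$. By Lemma 1 with $z=0$, outside an event of probability $\eta/2$, the event $\mathcal G$ implies

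$$\|g(Ux)\|\ge4\theta\sqrt n\quad\text{for all admissible pairs.}\tag{13}$$

Fix a trajectory $x\in\mathcal G$ satisfying (13).

*Step 2: sampling.* By homogeneity, take $\|\beta\|_1=1$. Write $r=\|\beta\|_{\mathbf D}$ and $\Gamma=\|\beta\|_{\mathcal H}+\|\beta\|_n$. We may assume $\sigma\varepsilon_n\Gamma<\theta^2r^2$, since otherwise (8) is trivial.

By (4), $r\le\sigma$. Thus $k=\lceil\sigma^2/(\theta r)^2\rceil$ satisfies

$$r_k\le r\le\sqrt2\,r_k,\qquad r\le\Gamma\le\Gamma_k .$$

In particular, $\gamma_k\ge1$.

Draw $k$ independent signed basis matrices, choosing entry $(j,l)$ with probability $|\beta_{jl}|$ and giving it the sign of $\beta_{jl}$. Let $\beta'$ be their average, and put $E=V_{\beta'}-V_\beta$. Write $[Y]$ for the root mean square of a quantity $Y$ under this sampling. The variance formula for an average gives, for fixed unit vectors $u$ and $v$,

$$\big[\|\beta'-\beta\|_{\mathbf D}\big],\quad\big[\|Eu\|\big],\quad\big[\|E^\top v\|\big],\quad\frac{[\|Ex\|]}{\sqrt n},\quad\frac{[\|E\|_F]}{\sqrt n}\ \le\ \frac\sigma{\sqrt k}=\theta r_k.\tag{14}$$

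Here we used $\mu_{\mathbf D}\le\sigma$ and the first condition in (6).

*Step 3: the removed part is small.* Let $b$ be the supremum of $[\|\Pi v\|]$ and $[\|\Pi'u\|]$ over fixed unit vectors. By the definition of the projections,

$$2\Gamma_k\|\Pi v\|\le\|\Pi'V_{\beta'}^\top v\|\le\|E^\top v\|+\|\Pi'V_\beta^\top v\|,$$

and likewise $2\Gamma_k\|\Pi'u\|\le\|Eu\|+\|\Pi V_\beta u\|$. The vectors $V_\beta^\top v$ and $V_\beta u$ do not depend on the sampling, and they have norm at most $\Gamma_k$. Hence $2\Gamma_kb\le\theta r_k+\Gamma_kb$, that is,

$$b\le\theta r_k/\Gamma_k .$$

This is an averaged form of the Davis–Kahan argument [20].

*Step 4: transfer.* We have $2r_kU-V_\beta=(I-\Pi)E-\Pi V_\beta$. Both $\|V_\beta x\|$ and $\|V_\beta\|_F$ are at most $\sqrt n\,\Gamma_k$. Apply Step 3 to $V_\beta x$ and to each column of $V_\beta$, and use (14). This gives

$$\Big[\Big\|Ux-\frac{V_\beta x}{2r_k}\Big\|\Big]\le\theta\sqrt n,\qquad\Big[\Big\|U-\frac{V_\beta}{2r_k}\Big\|_F\Big]\le\theta\sqrt n .$$

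By Markov's inequality, some sample makes both norms at most $2\theta\sqrt n$ and also has $\|\beta'-\beta\|_{\mathbf D}\le2\theta r_k$. Since $\theta\le1/16$ and $\|V_\beta\|_F=r\sqrt n$, this sample is admissible.

The function $g$ is 1-Lipschitz, so (13) gives $\|g(V_\beta x/(2r_k))\|\ge2\theta\sqrt n$. Finally, $\varphi(v/(2r_k))\le\min\{v^2/r^2,1\}$. The left side of (8) is therefore at least $4\theta^2r^2=c_0r^2$. ∎

## VI. Anti-Concentration Under Dependence: Proof of Lemma 1

We tilt the law of the process toward small $\Phi$ and show that the tilted law still fluctuates in every direction. Two lemmas on the discrete cube are needed.

For $H:\{\pm1\}^I\to\mathbb R$, let $\nabla_aH=\frac12(H|_{y_a=1}-H|_{y_a=-1})$. Let $\operatorname{Hess}H=(\nabla_a\nabla_cH)_{a,c}$, a symmetric matrix with zero diagonal.

We use two facts about operator norms. A matrix dominated entrywise in absolute value by a nonnegative matrix has no larger norm. By Schur's test, $\|V\circ V\|$ is at most the largest row norm of $V$ times its largest column norm.

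**Lemma 2.** *Let $y$ have law proportional to $e^H$, with $\|\operatorname{Hess}H\|\le\Lambda$ everywhere. Put $\pi_a=\operatorname{sech}^2(\nabla_aH)$. If $v=v_0+\langle b,y\rangle$ with $\|b\|\le1/\rho$, then*

$$\sum_ab_a^2\,\mathbb E\pi_a\le C(\Lambda,\rho)\,\|b\|\sqrt{\mathbb E\varphi(v)} .$$

*Proof:* Given the other coordinates, $y_a$ has mean $\tanh\nabla_aH$ and variance $\pi_a$. With $\zeta_a=y_a-\tanh\nabla_aH$, every function $F$ therefore satisfies

$$\mathbb E[\zeta_aF]=\mathbb E[\pi_a\nabla_aF].\tag{15}$$

Write $J=\operatorname{Hess}H$. Since $|\tanh''|\le1$, Taylor's formula gives

$$\nabla_a\zeta_c=1\{a=c\}-J_{ac}\pi_c+\mathrm{rem}_{ac},\qquad|\mathrm{rem}_{ac}|\le J_{ac}^2 .$$

This matrix has norm at most $1+\Lambda+\Lambda^2$. Taking $F=\langle b,\zeta\rangle$ in (15) yields $\mathbb E\langle b,\zeta\rangle^2\le(1+\Lambda)^2\|b\|^2$.

Next take $F=g(v)$. We have $b_a\nabla_ag(v)=b_a^2g'(\tilde v)\ge0$ for some $\tilde v$ with $|\tilde v-v|\le2/\rho$. Also $1\{|v|>1\}\le2\varphi(v)$. By (15) and Cauchy–Schwarz,

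$$g'(1+2/\rho)\Big(\sum_ab_a^2\,\mathbb E\pi_a-2\|b\|^2\,\mathbb E\varphi(v)\Big)\le\mathbb E[\langle b,\zeta\rangle g(v)]\le(1+\Lambda)\|b\|\sqrt{\mathbb E\varphi(v)} .$$

The claim follows because $\|b\|\sqrt{\mathbb E\varphi(v)}\le1/\rho$. ∎

**Lemma 3.** *Let $G(y)=\sum_e\psi_e((Vy)_e)$, where $|\psi_e^{(k)}|\le A'$ for $k=2,3,4$. Then*

$$\|\operatorname{Hess}G\|\le2A'\big(\|V\|+\|V\circ V\|\big)^2 .$$

*Proof:* Fix $y$, and put $v=Vy$ and $S_{ea}=-2y_aV_{ea}$. For $a\ne c$,

$$4y_ay_c\nabla_a\nabla_cG=\sum_e\int_0^{S_{ea}}\!\!\int_0^{S_{ec}}\psi_e''(v_e+u+u')\,du'\,du .$$

Use the right side to define a matrix for all $a,c$. The integrand differs from $\psi_e''(v_e+u)+\psi_e''(v_e+u')-\psi_e''(v_e)$ by at most $A'|uu'|$. The matrix thus equals

$$S^\top\operatorname{diag}(\psi_e''(v_e))\,S+P^\top S+S^\top P+Q,$$

where $P_{ea}=\int_0^{S_{ea}}[\psi_e''(v_e+u)-\psi_e''(v_e)]\,du$ and

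$$|P_{ea}|\le\frac{A'}2S_{ea}^2,\qquad|Q_{ac}|\le\frac{A'}4\sum_eS_{ea}^2S_{ec}^2 .$$

Its norm is at most $A'(\|S\|+\|S\circ S\|/2)^2=4A'(\|V\|+\|V\circ V\|)^2$. Deleting the diagonal at most doubles the norm. ∎

*Proof of Lemma 1:* Assume $W>0$. The constants $\Lambda,C_1,C_2,C_3,c_1,c_2$ below depend only on $(M,A,\rho)$. We use $|\varphi^{(k)}|\le k!$ and $\varphi'^2\le4\varphi$.

For $\alpha\in(0,\rho]$ to be chosen, let $F=\gamma^{-2}(\Phi+\alpha\Psi)$ and $d\nu\propto e^{-F}d\mathbb P$. We claim that

$$-\log\mathbb Ee^{-F}=\mathbb E_\nu F+D_{\rm KL}(\nu\|\mathbb P)\ge\frac{\alpha W}{16\gamma^2}.\tag{16}$$

With $c_*=\alpha/64$, the event in the lemma implies $F\le\alpha W/(32\gamma^2)$. The lemma thus follows from (16) and Markov's inequality.

Suppose that the inequality in (16) fails. Then

$$\mathbb E_\nu\Phi<\frac{\alpha W}{16},\qquad\mathbb E_\nu\Psi<\frac W{16},\qquad D_{\rm KL}(\nu\|\mathbb P)<\frac{\rho W}{16}.\tag{17}$$

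*Step 1: reduction to a cube.* Pair each $u\in\mathcal P_j$ with $u+2\delta_j$. Call a site *free* if its value belongs to a pair, and write $x_a'$ for the other member. Condition on the unordered pair at every free site and on the value at every other site.

At a free site, $x_a=\bar x_a+\delta_ay_a$ with $\bar x_a$ known and $y_a=\pm1$. Swapping within pairs preserves the reference measure. So under $\nu$ the conditional law of $y$ is proportional to $e^H$, where

$$H=\sum_e\log q_e(x_e\mid h_e)-F .$$

Define $\pi_a$ as in Lemma 2 at free sites, and set $\pi_a=0$ elsewhere.

*Step 2: the Hessian is bounded.* Apply Lemma 3 to $\gamma^{-2}\Phi$, using $\|U\|\le\gamma$ and $\|U\circ U\|\le1$. Apply it also to $\Psi$, using $\|K\|\le M$, $w_a\le1$ and $R_0\ge1$. This bounds $\|\operatorname{Hess}F\|$ by a constant.

For the log-likelihood, fix the point $y$ at which the Hessian is evaluated, and let $x$ be the corresponding trajectory. Put $\psi_e=\log q_e(x_e\mid\cdot)$ and, for free $e$, $\chi_e=\log q_e(x_e'\mid\cdot)-\psi_e$. At any $\tilde y$, the log-likelihood equals

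$$\sum_e\psi_e(h_e(\tilde y))+\sum_{e:\,\tilde y_e\ne y_e}\chi_e(h_e(\tilde y)).$$

Lemma 3 handles the first sum. Let $S_{ac}=-2y_c\delta_cK_{ac}$. Since $K_{aa}=0$, the second difference of the other sum at $y$, in directions $a\ne c$, is

$$[\chi_a(h_a+S_{ac})-\chi_a(h_a)]+[\chi_c(h_c+S_{ca})-\chi_c(h_c)].$$

The first bracket is $\chi_a'(h_a)S_{ac}$, up to an error of at most $AS_{ac}^2$. As a matrix it has norm at most $2A\|S\|+A\|S\circ S\|$. The second bracket is its transpose. Altogether, $\|\operatorname{Hess}H\|\le\Lambda$.

*Step 3: many sites are free.* We use the entropy inequality

$$\mathbb E_\nu Y\le D_{\rm KL}(\nu\|\mathbb P)+\log\mathbb Ee^Y.\tag{18}$$

Order the sites by time, breaking ties arbitrarily. Let $\mathcal F_a$ be the event that $a$ is free and that $q_a(x_a\mid h_a)$ and $q_a(x_a'\mid h_a)$ are within a factor $2/\rho$ of each other.

Pairs violating this ratio contribute at most $\rho/2$ to the integral in (B3). The remaining pairs therefore have total probability at least $\rho$ when $|h_a|\le R_0$. Hence

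$$\mathbb P(\mathcal F_a\mid\text{earlier sites})\ge\rho\,1\{|h_a|\le R_0\}.$$

Since $e^{-w}\le1-w/2$ on $[0,1]$, successive conditioning gives $\mathbb Ee^Y\le1$ for

$$Y=\sum_aw_a\Big(\frac\rho2\,1\{|h_a|\le R_0\}-1_{\mathcal F_a}\Big).$$

By (17), (18) and $1\{|h|>R_0\}\le2\varphi(h/R_0)$,

$$\sum_aw_a\,\nu(\mathcal F_a)\ge\frac\rho2\big(W-2\mathbb E_\nu\Psi\big)-\frac{\rho W}{16}\ge\frac{\rho W}4.\tag{19}$$

*Step 4: many free sites keep their variance.* Let $\xi_e=\partial_h\log q_e(x_e\mid h_e)$. By (B2), which also justifies differentiating under the integral, these are $\mathbb P$-martingale differences bounded by $A$. Thus $\mathbb Ee^{\langle u,\xi\rangle}\le e^{A^2\|u\|^2/2}$ for every fixed $u$.

The matrix $P=\operatorname{diag}(\sqrt w)K^\top$ has $\|P\|\le M$ and $\|P\|_F^2\le M^2W$. Linearizing the square with a standard Gaussian vector $\mathsf g$, as in [21], gives

$$\mathbb E\exp\frac{\|P\xi\|^2}{4A^2M^2}\le\mathbb E\exp\frac{\|P^\top\mathsf g\|^2}{4M^2}\le e^{W/2}.$$

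By (17) and (18), $\mathbb E_\nu\sum_aw_a(K^\top\xi)_a^2\le3A^2M^2W$.

As a smooth function of $x\in\mathbb R^{\mathcal A}$, $F$ has gradient of norm at most $2\sqrt\Phi+M\sqrt W$, and $|\partial_a^2F|\le2(1+M^2)$. Setting $Y_a=|(K^\top\xi)_a|+|\partial_aF|$, we obtain

$$\mathbb E_\nu\sum_aw_aY_a^2\le C_1W.\tag{20}$$

On $\mathcal F_a$, replacing $x_a$ by $x_a'$ changes the term $\log q_a(x_a\mid h_a)$ by at most $\log(2/\rho)$. By Taylor's formula, it changes the rest of $H$ by at most

$$2\rho^{-1}Y_a+2\rho^{-2}\big(AM^2+2+2M^2\big).$$

So $|\nabla_aH|\le C_2(1+Y_a)$ on $\mathcal F_a$. By (20), $\sum_aw_a\,\nu(Y_a^2>8C_1/\rho)\le\rho W/8$. Together with (19), this gives

$$\sum_aw_a\,\mathbb E_\nu\pi_a\ge c_1W.\tag{21}$$

*Step 5: conclusion.* Apply Lemma 2 conditionally to each row $U_t$, with $b_a=\delta_aU_{ta}$ at the free sites. Average over the conditioning by Jensen's inequality, then sum over $t$ by Cauchy–Schwarz:

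$$\rho^2\sum_aw_a\,\mathbb E_\nu\pi_a\le C_3\sum_t\|U_t\|\sqrt{\mathbb E_\nu\varphi\big((Ux-z)_t\big)}\le C_3\sqrt{W\,\mathbb E_\nu\Phi}.$$

With (21), this shows that $\mathbb E_\nu\Phi\ge c_2W$, where $c_2$ does not depend on $\alpha$. Taking $\alpha=\min\{\rho,c_2\}$ contradicts (17). ∎

## VII. Failure Without the Constraints: Proof of Theorem 2(b)

We construct a direction that leaves all fitted values unchanged and lowers the $\ell_1$ norm of every point near $\Theta_1^*$.

*Weights.* We use a ternary version of the Rudin–Shapiro construction [22]. For $a\in\{0,1,2\}$, let $P_a^{(0)}=1$ and

$$P_a^{(k+1)}(z)=\sum_{b=0}^2e^{2\pi\mathrm iab/3}\,z^{b3^k}P_b^{(k)}(z).$$

On the unit circle, $\sum_a|P_a^{(k)}|^2=3^{k+1}$. For $s=3^k$, the coefficients $c_1,\dots,c_s$ of $P_0^{(k)}$ are cube roots of unity. Put

$$b_m=-2\operatorname{Re}(c_m)/\sqrt s\in\{1,-2\}/\sqrt s .$$

Then $|\sum_mb_mz^m|\le2\sqrt3$ on the circle. Taking $z=1$ shows that $s/3+O(\sqrt s)$ of the $b_m$ are negative. Hence, for large $s$,

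$$\sum_m|b_m-s^{-1/2}|\le\sum_m|b_m|-\sqrt s/4.\tag{22}$$

*Network.* Let $q_j(u\mid h)=e^{uh}/(2\cosh h)$ and $p=n$. Series 2 has input zero, and series 1 has input $\sum_mb_mx_2^{t-m}$. The other series form $n$ groups of size $160n^2$, and each has its own value at lag $p$ as input.

Let $\Omega$ be the $n\times n$ Walsh–Hadamard matrix. For a series in group $k$, set its unobserved state at time $t-2p$ equal to $\Omega_{tk}$, for $t\in[n]$. Set all other initial states to one.

The gain is below $4$. Each series has at most one parent, so its input has mean square at most $32$ on every window of length $n$. The first assertion of (b) therefore holds with $M=4$ and $R_0=192$.

*A null direction.* Let $\bar Z_{tk}$ be the average of $x_j^{t-p}$ over group $k$, and put $\tau=\tanh1$. Then $\bar Z=\tau\Omega+\Xi$ with $\mathbb E\|\Xi\|_F^2\le1/160$. So $\|\Xi\|\le\tau/2$ with probability at least $19/20$.

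Let $u_t=s^{-1/2}\sum_{m\le s}x_2^{t-m}$. Then $\mathbb Eu_t^2=1$ and $\mathbb E(u_t-u_{t'})^2\le2|t-t'|/s$.

For $w=2,4,\dots,n$, exactly $n/w$ columns of $\Omega$ are constant on dyadic blocks of length $w/2$ but not on those of length $w$. The squares of the corresponding entries of $\Omega^{-1}u$ sum to at most the mean square deviation of $u$ from its averages on blocks of length $w$. This deviation has expectation at most $w/s$. By Cauchy–Schwarz, these entries have expected $\ell_1$ norm at most $\sqrt{n/s}$. Including the constant column,

$$\mathbb E\|\Omega^{-1}u\|_1\le(1+\log_2n)\sqrt{n/s}.$$

If $c$ is small, then $\|\Omega^{-1}u\|_1\le\tau\sqrt s/16$ with probability at least $19/20$.

On these two events, $\bar Z$ is invertible, and $a=\bar Z^{-1}u$ satisfies $\tau a=\Omega^{-1}u-\Omega^{-1}\Xi a$. Since $\|\Omega^{-1}\Xi a\|_1\le\|\Xi a\|\le\tau\|a\|_1/2$, we get $\|a\|_1\le\sqrt s/8$.

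Let $\Delta$ equal $-s^{-1/2}$ on the support of $\Theta_1^*$, equal $a_k/(160n^2)$ at lag $p$ of each series in group $k$, and vanish elsewhere. Then $\langle\Delta,Z_t\rangle=0$ for every $t\in[n]$.

*Conclusion.* Adding $\Delta$ changes no loss. Any minimizer $\beta$ of (2) therefore satisfies, by (22),

$$0\le\|\beta+\Delta\|_1-\|\beta\|_1\le-\frac{\sqrt s}4+2\sqrt s\,\|\beta-\Theta_1^*\|_F+\frac{\sqrt s}8 .$$

Thus $\|\beta-\Theta_1^*\|_F\ge1/16$. ∎

## VIII. Discussion

For smooth autoregressions of bounded gain, an unsaturated $s$-sparse row can be learned by a convex program from order $s\log(NL)$ samples, however slowly the process mixes. In the same class, the worst-case exponent of $s$ for plain $\ell_1$ regularization is exactly two.

Several limitations remain. Our constant grows like $e^{O(M^2)}$, and we do not know whether a polynomial suffices. The estimator needs upper bounds on $M$ and $R$. Assumption (B2) excludes nonsmooth links and families with unbounded scores, such as the Gaussian and the untruncated Poisson. Finally, the instance in Section VII is not stationary, so it does not determine the exponent for the plain estimator on rapidly mixing processes.
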